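# A Short Proof of Rationality and Convergence of the Adaptive Markov Strategy in Irreducible Games, With Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hao *et al.* state that their adaptive Markov strategy (AMS) almost surely learns a best response to a stationary attacker and reaches a Nash equilibrium in self-play. We derive both guarantees from one probabilistic lemma, which leaves a few deterministic lines for each. The setting is a finite irreducible Markov game with discount factor in (0, 1). As the original proofs presuppose, each period yields a full sample at every state, and two AMS players perform common tests. Each guarantee also needs an additional condition on the parameter schedule. Counterexamples show that, without these conditions, both statements are false as printed.**

***Index Terms*—Markov games, multiagent learning, best response, Nash equilibrium.**

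## I. Introduction

A POWER grid operator who tunes a detector of false data rarely knows how the attacker will behave. A Nash equilibrium (NE) strategy limits the worst-case damage, but it does not adapt to an attacker who plays badly. Hao *et al.* [6], [7] designed the adaptive Markov strategy (AMS) for this situation. Their main result [7, Ths. 1 and 2] says that, under any valid schedule of parameters, AMS converges to a best response against a stationary attacker and to an NE against itself.

The algorithm and its analysis follow AWESOME, which Conitzer and Sandholm [3] developed for games with one state. Theirs is the simplest earlier proof that we know. For each guarantee, it uses Chebyshev's inequality to show that the algorithm may never restart. Further probabilistic arguments then exclude, case by case, the ways of continuing forever with a wrong strategy.

We use one estimate for all these purposes. The probabilities of an inaccurate sample are summable, and each is less than one. Hence all samples are accurate with positive probability, and all but finitely many are accurate almost surely. The first fact stops the restarts. The second lets us take limits in the tests that AMS itself performs, and this step is the same for both kinds of attacker.

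The statements of [7] cannot be proved exactly as printed, because they are false. We prove them for irreducible games with discount factor in $(0,1)$, with the sampling and synchronization that the proofs in [7] presuppose, and with one additional schedule condition each. For the best-response guarantee, this condition restricts only finitely many initial periods. For self-play, it is a version of a clause of [3] that [7] omits. The conclusions are unweakened: convergence is exact and holds with probability one.

Section II fixes the model. Section III describes AMS and proves the guarantees. Section IV gives the counterexamples, and Section V concludes.

## II. Problem Formulation

### A. Threat Model

In [7], the attacker chooses how to distort voltage readings and the defender chooses a detection threshold. Only the resulting game matters here. Both players know it and observe all states and actions. The defender uses AMS. The attacker is either *stationary*, using one fixed strategy $\sigma$, or uses AMS as well, which is called *self-play*.

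### B. Markov Games

The game is zero-sum, with a finite state set $S$ and a discount factor $0<\delta<1$. Each player has at least two and at most $|A|$ actions at each state. The state and joint action determine the payoff and the law of the next state.

A *strategy* assigns a distribution over actions to each state. It is *pure* if these distributions are point masses. Against an opponent using $\psi$, a player using $\phi$ has an expected payoff vector $R_{\phi,\psi}$, and the states have a transition matrix $P_{\phi,\psi}$. We assume that the game is *irreducible*, meaning that every $P_{\phi,\psi}$ is.

The player's discounted value $V(s,\phi,\psi)$ solves $V=R_{\phi,\psi}+\delta P_{\phi,\psi}V$. Put $V^*(s,\psi)=\max_\phi V(s,\phi,\psi)$. A *best response* to $\psi$ attains this maximum at every state, and an NE is a pair of mutual best responses. We use two textbook facts [9, Ch. 6]: a pure best response always exists, and for every $\phi$,

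$$V^*(\cdot,\psi)\ \ge\ R_{\phi,\psi}+\delta P_{\phi,\psi}V^*(\cdot,\psi). \tag{1}$$

## III. Adaptive Protection

The two properties at issue are due to Bowling and Veloso [1].

*Rationality*: against a stationary opponent, the learner's strategy converges to a best response.

*Convergence*: in self-play, the strategies converge, in our case to an NE.

Apart from AWESOME, repeated statistical testing has been used to learn equilibria of repeated games [2], [4], [5] and to select approximate equilibria of Markov games [11]. A rational and convergent form of Q-learning for zero-sum Markov games is given in [10]. These results concern other dynamics, and we use none of them.

From [3] we take the division of play at restarts, the use of Chebyshev's inequality, and the observation that accurate samples and a lucky random strategy prevent a restart.

### A. The Adaptive Markov Strategy

*Definition 1:* The distance $\|\phi-\phi'\|$ is the largest absolute difference between corresponding action probabilities. For pairs of strategies, the maximum also ranges over the two players.

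*Definition 2:* The *gap* of $\phi$ against $\psi$ at state $s$ is

$$G(s,\phi,\psi)=V^*(s,\psi)-V(s,\phi,\psi)\ \ge 0.$$

Let $\mu(s)$ be the difference between the largest and smallest values from $s$, over all ways in which the two players can play. Put $\mu^*=\max_s\mu(s)$ and $m=2|A|^{|S|}$.

AMS precomputes an NE $\pi^*$, the same for both players in self-play. We call the play between restarts a *run*. A run consists of periods $t=0,1,\dots$. Throughout period $t$ the players use a pair of strategies $\pi^t$, and their observed action frequencies form the pair of estimates $h^t$.

**Algorithm 1** One run of AMS for player $i$ with opponent $j$

1. Set $t=0$. Draw a pure strategy uniformly at random, called the *guess*.
2. *First loop.* Play $\pi_i^*$. After each period, test
$$\|h^t-\pi^*\|\le\epsilon_e^t. \tag{T1}$$
At the first failure, adopt the guess and enter the second loop.
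3. *Second loop.* After each period of this loop except its first, test
$$\|h^t-h^{t-1}\|\le\epsilon_s^t. \tag{T2}$$
On failure, end the run and start a new one. After each period of this loop that does not end the run, test
$$G(s,\pi_i^t,h_j^t)\le m\,\epsilon_s^{t+1}\mu(s)\quad\text{for some }s\in S. \tag{T3}$$
On failure, switch to a pure best response to $h_j^t$.

This is [7, Algorithm 1], with periods indexed as in the proofs there. Drawing the guess in advance does not affect the law of play. On two points the pseudocode and the proofs of [7] differ, and we follow the proofs.

- *Sampling.* The proofs take each estimate to be unbiased, with variance at most $1/(4N^t)$ at every state. Accordingly, period $t$ lasts until every state has been visited $N^t$ times, and $h^t$ uses the first $N^t$ visits to each. By irreducibility, every period ends almost surely. Section III-C treats periods of exactly $N^t$ rounds.
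- *Synchronization.* The self-play proof assumes that the players stay in step, although line 13 of the pseudocode tests only the opponent's estimate. As in [3], our (T1) tests both estimates. Two AMS players then change loops and restart together. This matters only for Theorem 2.

*Definition 3 ([7]):* A schedule is *valid* if the positive tolerances $\epsilon_e^t,\epsilon_s^t$ decrease to zero, the integers $N^t\ge2$ increase to infinity, and

$$\prod_{t\ge1}\left(1-\frac{A_S}{N^t(\epsilon_s^{t+1})^2}\right)>0$$

with all factors positive. Here $A_S\ge2$ counts the defender's actions over all states.

For a valid schedule, $(N^t\epsilon_s^{t+1})^2>N^tA_S\ge4$ when $t\ge1$. Thus

$$N^t\epsilon_s^{t+1}\ge2\quad(t\ge1),\qquad \sum_{t\ge1}\frac1{N^t(\epsilon_s^{t+1})^2}<\infty. \tag{2}$$

### B. Rationality and Convergence

We first prove two facts about the gap that [7] uses without proof. The first is a standard perturbation bound, akin to the simulation lemma of [8].

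*Lemma 1:* Let $\phi$ be a strategy of one player, and let $\psi,h$ be strategies of the other.

(a) For every $s$, $\;|G(s,\phi,h)-G(s,\phi,\psi)|\le\dfrac{|A|\mu^*}{1-\delta}\,\|h-\psi\|$.

(b) If $G(s,\phi,\psi)=0$ for some $s$, then $\phi$ is a best response to $\psi$.

*Proof:* (a) Let $Q(s,b)$ be the value of $\phi$ from $s$ when the opponent plays $b$ once and follows $\psi$ afterwards. The difference $D=V(\cdot,\phi,h)-V(\cdot,\phi,\psi)$ satisfies

$$D(s)=\sum_b\big(h(s,b)-\psi(s,b)\big)Q(s,b)+\delta\,(P_{\phi,h}D)(s).$$

The coefficients in the sum add up to zero, and the numbers $Q(s,b)$ lie in an interval of length $\mu(s)$. Subtracting its midpoint from them gives $(1-\delta)\max_s|D(s)|\le\frac12|A|\mu^*\|h-\psi\|$. This bound is uniform in $\phi$, so it also holds for the change in $V^*$. Add the two bounds.

(b) By (1), $G\ge\delta P_{\phi,\psi}G$. Since $G\ge0$ and $\delta>0$, the gap vanishes at every successor of a state where it vanishes. By irreducibility, it vanishes everywhere. ■

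The next lemma contains all the probability in the argument.

*Lemma 2:* Let the schedule be valid, and let the attacker be stationary or use AMS. Let $r_t\to0$ satisfy

$$N^tr_t\ge1\ \text{ for all }t,\qquad\sum_t\frac1{N^tr_t^2}<\infty. \tag{3}$$

Call period $t$ *accurate* if $\|h^t-\pi^t\|\le r_t$. Suppose that, for some choice of the guesses, a run cannot end as long as all its periods are accurate. Then, with probability one, the players eventually use a fixed pair of strategies, in which each AMS player plays a best response.

*Proof:* Only finitely many pairs $\pi^t$ can occur, since each component is pure, equal to $\sigma$, or a component of $\pi^*$. Given the past, $h^t$ records $N^t$ independent draws from $\pi^t$ for each player and state. Let $q_t$ be the largest probability, over these pairs, that period $t$ is inaccurate.

The variances of the entries of $h^t$ sum to at most $2|S|/N^t$. Chebyshev's inequality gives $q_t\le2|S|/(N^tr_t^2)$, so $\sum_tq_t<\infty$. Also $q_t<1$. Indeed, round each entry of $\pi^t$ up or down to a multiple of $1/N^t$, preserving zeros and the total of each distribution. The result is a possible value of $h^t$ within $1/N^t\le r_t$ of $\pi^t$.

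Hence $\prod_t(1-q_t)>0$. Whatever precedes it, a run is endless with probability at least $c>0$, where $c$ is this product times the probability of the stated guesses. The first $k$ runs all end with probability at most $(1-c)^k$, so almost surely some run is endless. By the Borel–Cantelli lemma, almost surely every run has only finitely many inaccurate periods. In the endless run, therefore,

$$\|h^t-\pi^t\|\to0.$$

Now take limits in the tests. If this run stays in the first loop, then $\pi^t$ is constant, and (T1) shows that it equals the NE $\pi^*$. Otherwise (T2) gives $\|\pi^t-\pi^{t-1}\|\to0$, so by finiteness $\pi^t$ is eventually a fixed pair $\pi$. A failure of (T3) changes the strategy, so each AMS player $i$ passes (T3) for all large $t$. By Lemma 1(a), $\min_sG(s,\pi_i,\pi_j)=0$. By Lemma 1(b), $\pi_i$ is a best response to $\pi_j$. ■

*Theorem 1:* In an irreducible game with $0<\delta<1$, let the defender use Algorithm 1, with $N^t$ observations per state and a valid schedule such that

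$$m(1-\delta)N^t\epsilon_s^{t+1}\ge|A|\quad\text{for all }t\ge1. \tag{4}$$

Against any stationary attacker $\sigma$, with probability one, the defender eventually plays a fixed best response to $\sigma$.

*Proof:* Put $\theta=\min\{1/2,\ m(1-\delta)/|A|\}$, $r_0=1$, and $r_t=\theta\epsilon_s^{t+1}$ for $t\ge1$. Then (2) and (4) give (3).

Let the guess $\phi$ be a best response to $\sigma$, and let all periods so far be accurate. While $\phi$ is in use, Lemma 1(a) gives $G(s,\phi,h_j^t)\le m\epsilon_s^{t+1}\mu^*$. Thus (T3) holds at a state maximizing $\mu$, and $\phi$ is kept. Consecutive periods of the second loop then satisfy $\|h^t-h^{t-1}\|\le r_t+r_{t-1}\le\epsilon_s^t$, which is (T2). So the run cannot end, and Lemma 2 applies. ■

*Theorem 2:* In an irreducible game with $0<\delta<1$, let both players use Algorithm 1, with the common test (T1), $N^t$ observations per state, and the same valid schedule. Suppose that

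$$N^t\epsilon_e^t\ge1\ \text{ for all }t,\qquad\sum_t\frac1{N^t(\epsilon_e^t)^2}<\infty. \tag{5}$$

Then, with probability one, they eventually play a fixed NE.

*Proof:* Take $r_t=\epsilon_e^t$. As long as all periods are accurate, (T1) holds and the run stays in the first loop. Lemma 2 applies. ■

### C. Discussion of the Hypotheses

Condition (4) is mild. Since $m\ge2|A|$ and $N^t\epsilon_s^{t+1}>\sqrt{2N^t}$, validity implies it whenever $N^t\ge1/(8(1-\delta)^2)$. It therefore holds for all large $t$, and it is no restriction at all when $\delta\le3/4$. Condition (5) corresponds to the last clause of [3, Def. 4]. All the conditions hold for $\epsilon_e^t=\epsilon_s^t=1/(t+1)$ and $N^t=K(t+2)^4$, with any integer $K\ge A_S+(1-\delta)^{-2}$.

Irreducibility is a real restriction. For example, the four-bus game of [7] has an absorbing state under one joint action. We used it only to end the periods and in Lemma 1(b), which is also the only use of $\delta>0$. Suppose that independent samples at every state are supplied by other means, and that (T3) is required at *all* states, with $\mu^*$ in place of $\mu(s)$. Then the same proofs work without Lemma 1(b), for every finite game and $0\le\delta<1$.

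The sampling convention can be removed at the cost of a later start in the schedule.

*Proposition 1:* Let period $t$ last exactly $N^t$ rounds, with arbitrary estimates at unvisited states. Under their remaining hypotheses, Theorems 1 and 2 hold once sufficiently many initial terms of the schedule are discarded. The number may depend on the game, the schedule, $\pi^*$ and $\sigma$.

*Proof:* Only the bounds on $q_t$ change. There is $p>0$ such that, under each of the finitely many pairs in use, any $|S|$ consecutive rounds visit any given state with conditional probability at least $p$. The number $n_s$ of visits to $s$ in $N=N^t$ rounds thus stochastically dominates a binomial variable with parameters $\lfloor N/|S|\rfloor$ and $p$. With $\kappa=p/(4|S|)$, Chebyshev's inequality gives $\Pr(n_s<\kappa N)\le2/(\kappa N)$.

The variable $n_s\big(h_i^t(s,b)-\pi_i^t(s,b)\big)$ is a sum of $N$ martingale differences bounded by one, so its second moment is at most $N$. Given the past, therefore,

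$$\Pr\big(|h_i^t(s,b)-\pi_i^t(s,b)|>r_t\big)\le\frac2{\kappa N}+\frac1{\kappa^2Nr_t^2}.$$

Summing over $i,s,b$ gives $q_t\le C/(N^tr_t^2)$ for a constant $C$, whenever $r_t\le1$. These bounds are summable, and all are below one once enough initial terms are discarded. ■

## IV. Evaluation on Three Test Games

The following games show that the added hypotheses cannot simply be deleted. The proofs above do not depend on them.

### A. Theorem 1 Fails Without (4)

The states are $-1,0,1$. The attacker may *wait* or *push*. The defender's action matters only at state $0$, where it is a number $x\in\{-1,0,1\}$.

- At state $0$, the defender receives $x$ if $x\ne0$ and $1/4$ if $x=0$. A push moves the state to $-x$, and waiting leaves it at $0$.
- At state $-1$, the defender receives $-1$.
- At state $1$, the defender receives $1$ if the attacker waits and $0$ otherwise.
- From $\pm1$, regardless of the actions, the state returns to $0$ with probability $p$ and otherwise stays.

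Take any valid schedule with $\epsilon_e^0<1$ and $\epsilon_s^0\le1/(8m)$, and set $p=1/(7N^1)$. Let $\sigma_q$ push with probability $q$ at state $0$ and wait elsewhere. The attacker uses $\sigma_p$.

As $\delta\to1$, the normalized value $(1-\delta)V$ tends to the long-run average payoff [9, Ch. 8]. Against $\sigma_q$, from every state, this average is

$$\frac14\quad\text{if }x=0,\qquad\qquad x\,\frac{p-q}{p+q}\quad\text{if }x=\pm1.$$

For $q=p$, the choice $x=0$ is strictly best. However, the estimate in period 1 is some $\sigma_q$ with $q$ a multiple of $1/N^1$. Then $q=0$ or $q\ge7p$, and one of $x=\pm1$ earns at least $3/4$. For $\delta$ close to one, it follows that:

1. no pure strategy with $x\ne0$ is a best response to $\sigma_p$;
2. against every possible estimate in period 1, every pure strategy with $x=0$ has $(1-\delta)G>1/4$ at all states.

These amount to finitely many strict inequalities. They persist if every transition is mixed with a sufficiently small uniform one, which makes the game irreducible.

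Every equilibrium attacker pushes at state $1$, whereas $\sigma_p$ waits there. So each run leaves the first loop after period 0. Since $(1-\delta)\mu^*\le2$, the right side of (T3) is at most $1/(4(1-\delta))$. By the second fact, a guess with $x=0$ is replaced after period 1 by a strategy with $x\ne0$.

Thus every run uses a pure strategy with $x\ne0$. An endless run would use one forever, because any switch makes (T2) fail in the next period. In either case such strategies occur in infinitely many periods. By the first fact, AMS does not converge to a best response.

### B. Theorem 2 Fails Without (5)

Take matching pennies, which has one state and the unique NE in which both players mix equally. Choose a valid schedule with every $N^t$ odd and $\epsilon_e^t<1/(2N^t)$. Definition 3 allows this, since it puts no lower bound on $\epsilon_e^t$.

Every observed frequency differs from $1/2$ by at least $1/(2N^t)$. Both players therefore leave the first loop at once, whether they test one estimate or both. Their estimates are exact from then on. By the last paragraph of the proof of Lemma 2, an endless run would yield a pure NE, and there is none. So there are infinitely many runs, each containing both $\pi^*$ and a pure pair, and the strategies do not converge.

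### C. Theorem 1 Fails for $\delta=0$ and for Reducible Games

Take two states and two actions for each player. The defender receives $1$ for its first action and $0$ for its second, and the attacker's actions have no effect. Let $\delta=0$ with uniform transitions. Alternatively, let $0<\delta<1$, make both states absorbing, and supply samples at both.

Against a pure $\sigma$ different from the precomputed attacking strategy, AMS leaves the first loop. With probability $1/2$, the guess is correct at exactly one state. Its gap there is zero, so (T3) always holds. The estimates are exact, so (T2) always holds as well. AMS then keeps forever a strategy that is not a best response.

## V. Conclusion

For irreducible discounted games, with full samples and common tests, both guarantees of AMS follow from one summable error bound and a passage to the limit in the algorithm's tests. Validity of the schedule alone is insufficient for either guarantee, and conditions (4) and (5) repair them. We make no claim about self-play when each player tests only the opponent's estimate in the first loop, since the two players' periods may then drift apart.
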